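\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\nuf}{\nu_{\text{fil}}}

\title{\LARGE \bf
Characterisation of Stealthy Cyber-Attacks on Platoons Monitored by a Sliding-Mode Observer: a Short Proof
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A car under Cooperative Adaptive Cruise Control (CACC) relies on sensor readings and wireless messages, both of which can be falsified. For a detector based on a sliding mode observer (SMO), Keijzer and Ferrari state that three properties of an attack coincide: it leaves the measurements unchanged, it leaves the residual unchanged, and it has a certain explicit form. Here the attacked and healthy runs share their initial states, known inputs and disturbances. This paper gives a short, self-contained proof, after correcting one sign in the explicit form and adding its initial conditions. Equality of the residuals may be required either for all initial states, inputs and disturbances, or for one choice in which the healthy observer slides without saturating, as in the original proof. A counterexample shows that one arbitrary choice does not suffice.
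\end{abstract}

\section{Introduction}\label{sec:intro}
\noindent Vehicles in a CACC platoon can follow each other closely because they share their control inputs. An attacker who alters these messages, together with the local measurements, may be able to cause a collision. It therefore matters exactly which attacks a given detector cannot see.

For linear detectors this is well understood. In \cite{Pasqualetti}, undetectable attacks are identified with zero dynamics by subtracting a healthy trajectory from an attacked one. The covert attacks of \cite{Smith} cancel the effect of an input attack at the sensors. In \cite{Ding}, the attacks hidden from a linear observer are described through the kernel space of the plant.

Keijzer and Ferrari \cite{KF} treat an SMO, whose residual depends only on the sign of the output error. Their main result, \cite[Theorem~4]{KF}, characterises the stealthy attacks on the platoon. Its proof removes the noise with one lemma, differentiates the output of a nine-state extended system twice, and evaluates the resulting block matrix products. It then handles the residual with a second lemma, on convergence of the observer under a gain condition. No other proof of the theorem is known to the author.

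\noindent The contributions of the present paper are these:
\begin{itemize}
\item The theorem is proven without either lemma and without computing any entry of the extended matrices. The explicit form is read off from one scalar equation. The residual is handled by two properties of the sign function: it is monotone, and it takes values in $(-1,1)$ only at zero.
\item The statement is made precise. One sign is corrected and initial conditions are added. Equality of the residuals is required either in all scenarios, noisy ones included, or in a single strictly sliding one. The latter case covers the setting of the proof in \cite{KF}.
\item Examples show that the statement is false if any of these three points is omitted.
\end{itemize}

The ingredients are classical. The subtraction of trajectories follows \cite{Pasqualetti}, and uniqueness by monotonicity is the standard argument of \cite{Brezis}. Recovering the measurements from the observer's correction terms is the counterpart of the invertibility of linear residual generators that underlies \cite{Ding}. Only their combination into a proof of this theorem, and the examples, are claimed here.

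\section{CACC Platoon Model}\label{sec:model}
\noindent This section recalls the model of \cite{KF}, for the detector design selected there. All signals are measurable and locally bounded on $\mathbb{R}_{\geq0}$, and states are locally absolutely continuous. Signals that agree almost everywhere are identified. Absolute values and inequalities of vectors are element-wise.

\subsection{Two-Car Model under Attack}
\noindent Car $i$ models itself and its predecessor by
\begin{equation}\label{eq:cars}
\left\{\begin{aligned}
\dot p_j&=v_j\,,\quad \dot v_j=a_j\,,\quad j\in\{i-1,i\}\,,\\
\tau_i\dot a_i&=-a_i+u_i\,,\\
\hat\tau_{i-1}\dot a_{i-1}&=-a_{i-1}+u_{i-1,a}+\tilde\eta-\Delta_{(1)}\,.
\end{aligned}\right.
\end{equation}
The states are positions, velocities and accelerations, and $\tau_i,\hat\tau_{i-1}>0$ are time constants. Car $i$ knows its own input $u_i$ and the received input $u_{i-1,a}$, but not the model uncertainty $\tilde\eta$. With car length $L_i$ and noise $\tilde\zeta$, it measures
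\begin{equation}\label{eq:meas}
\tilde y=\begin{bmatrix}p_i-p_{i-1}-L_i\\ v_i-v_{i-1}\\ v_i\\ a_i\end{bmatrix}
+\begin{bmatrix}\Delta_{(2)}\\ \Delta y_1\\ \Delta_{(3)}\\ \Delta_{(4)}\end{bmatrix}+\tilde\zeta\,.
\end{equation}
The attack is the pair $(\Delta,\Delta y_1)$, where $\Delta=(\Delta_{(1)},\dots,\Delta_{(4)})$. The entry $\Delta_{(1)}$ corrupts the communication, and the other four signals corrupt the sensors.

\subsection{Extended System}
\noindent Let $y_1$ be the second entry of $\tilde y$, let $\zeta_1$ be its noise, and let $y_2\in\mathbb{R}^3$ collect the other entries. Following \cite{Tan}, $y_2$ is filtered, and the observer receives
\begin{equation}\label{eq:filter}
y=\begin{bmatrix}y_1\\ z\end{bmatrix},\qquad \dot z=A_f(z-y_2)\,,\qquad A_f\prec0\,.
\end{equation}
Put $x_2=(v_i-v_{i-1},z)\in\mathbb{R}^4$, and complete it in any way to linear coordinates $x=(x_1,x_2)$ for the nine states of \eqref{eq:cars} and \eqref{eq:filter}. Then
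\begin{equation}\label{eq:ext}
\left\{\begin{aligned}
\dot x&=\underbrace{\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}}_{A}x+Bu+\begin{bmatrix}E_1\\E_2\end{bmatrix}\eta+F\Delta\,,\\
y&=x_2+\begin{bmatrix}1&0&0&0\end{bmatrix}^\top(\zeta_1+\Delta y_1)\,,
\end{aligned}\right.
\end{equation}
where $u$ collects the known inputs and $L_i$, and $\eta$ collects $\tilde\eta$ and the noise in $y_2$.

\subsection{Stealthy Attacks}
\noindent A \emph{scenario} is a choice of $u$, $\eta$, $\zeta_1$ and all initial states, including those of the detector below. As in the proof in \cite{KF}, an attacked run is compared with the healthy run ($\Delta=0$, $\Delta y_1=0$) of the same scenario. For a signal $f$, the healthy value is written $f^0$, and $\delta f=f-f^0$.

\begin{definition}[\cite{KF}, after \cite{Pasqualetti}]\label{def:stealthy}
An attack is \emph{stealthy} if $\delta\tilde y=0$ on $\mathbb{R}_{\geq0}$.
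\end{definition}

Equation \eqref{eq:dy} below shows that this property does not depend on the scenario. It also shows that, for right-continuous attacks, $\delta\tilde y$ vanishes at every $t$ as soon as it vanishes almost everywhere.

\section{Detection Method}\label{sec:smo}
\noindent The observer and residual used in \cite{KF} are recalled next, followed by the operating regime considered there.

\subsection{Sliding Mode Observer}
\noindent For diagonal matrices $\rho\succ0$ and $A_{22}^s\prec0$, the SMO is
\begin{equation}\label{eq:smo}
\left\{\begin{aligned}
\dot{\hat x}&=A\hat x+Bu-\underbrace{\begin{bmatrix}A_{12}\\A_{22}-A_{22}^s\end{bmatrix}}_{G}e_y+\begin{bmatrix}0\\ \nu\end{bmatrix},\\
e_y&=\hat x_2-y\,,\qquad \nu\in-\rho\Sgn(e_y)\,.
\end{aligned}\right.
\end{equation}
The sign acts element-wise, with $\Sgn(0)=[-1,1]$. This is the usual convention for sliding motions \cite{Filippov}, and it includes every solution obtained with $\text{sgn}(0)=0$.

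\subsection{Equivalent Output Injection}
\noindent The residual is the \emph{Equivalent Output Injection} (EOI) $\nuf$ \cite{Edwards}, given by
\begin{equation}\label{eq:eoi}
\dot\nu_{\text{fil}}=A_\nu(\nuf-\nu)\,,\qquad A_\nu\prec0\,.
\end{equation}

\subsection{Sliding Regime}
\begin{definition}\label{def:sliding}
A scenario is \emph{strictly sliding} if its healthy injection is unsaturated, i.e. $|\nu^0|<\diag(\rho)$ almost everywhere.
\end{definition}

The proof in \cite{KF} takes $\zeta_1=0$ and $e_y^0=0$, under a gain condition that implies \eqref{eq:gain} below. The next lemma serves only to show that Definition~\ref{def:sliding} covers that setting. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:sliding}
Let $e_1^0=\hat x_1^0-x_1^0$. A scenario is strictly sliding if $\zeta_1=0$, $e_y^0(0)=0$ and, at all times,
\begin{equation}\label{eq:gain}
|A_{21}e_1^0-E_2\eta|<\diag(\rho)\,.
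\end{equation}
\end{lemma}
\begin{proof}
With $d=A_{21}e_1^0-E_2\eta$, equations \eqref{eq:ext} and \eqref{eq:smo} give $\dot e_y^0=A_{22}^se_y^0+d+\nu^0$. By \eqref{eq:gain}, $(e_y^0)^\top(d+\nu^0)\leq0$, so $\|e_y^0\|^2$ is non-increasing. Hence $e_y^0=0$ and $\nu^0=-d$, which is unsaturated by \eqref{eq:gain}.
\end{proof}

\section{Characterisation of Stealthy Attacks}\label{sec:main}
\noindent The following is \cite[Theorem~4]{KF}, with the three points of Section~\ref{sec:intro} made explicit.

\begin{theorem}\label{thm:main}
For system \eqref{eq:cars}--\eqref{eq:filter}, observer \eqref{eq:smo} and EOI \eqref{eq:eoi}, three properties of an attack are equivalent:
\begin{enumerate}
\item It is stealthy.
\item In every scenario, $\nuf(t)=\nuf^0(t)$ for all $t\geq0$.
\item The signals $\Delta_{(2)}$, $\Delta y_1$, $\Delta\dot y_1$ are locally absolutely continuous and vanish at $t=0$, and
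\begin{equation}\label{eq:form}
\left\{\begin{aligned}
\Delta_{(1)}&=-\hat\tau_{i-1}\Delta\ddot y_1-\Delta\dot y_1\,,\\
\dot\Delta_{(2)}&=\Delta y_1\,,\\
\Delta_{(3)}&=\Delta_{(4)}=0\,.
\end{aligned}\right.
\end{equation}
\end{enumerate}
Moreover, all three hold as soon as the identity in 2) holds in one strictly sliding scenario.
\end{theorem}

\begin{proof}
\textbf{1) $\Leftrightarrow$ 3).} By \eqref{eq:cars}, car $i$ moves identically in the two runs, and $q=\delta p_{i-1}$ is the unique solution of
\begin{equation}\label{eq:q}
\hat\tau_{i-1}\dddot q+\ddot q=-\Delta_{(1)}\,,\qquad q(0)=\dot q(0)=\ddot q(0)=0\,.
\end{equation}
By \eqref{eq:meas},
\begin{equation}\label{eq:dy}
\delta\tilde y=\big(\Delta_{(2)}-q,\ \Delta y_1-\dot q,\ \Delta_{(3)},\ \Delta_{(4)}\big)\,.
\end{equation}
This vanishes exactly when $\Delta_{(2)}$ solves \eqref{eq:q}, $\Delta y_1$ is its derivative, and $\Delta_{(3)}=\Delta_{(4)}=0$. That is statement 3).

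For the other implications, note that the filters \eqref{eq:filter} and \eqref{eq:eoi} can be solved for their inputs, since $A_f$ and $A_\nu$ are invertible. Both runs start from the same state, so $\delta\tilde y=0\Leftrightarrow\delta y=0$ and $\delta\nuf=0\Leftrightarrow\delta\nu=0$. Subtracting the two observers gives $\delta\hat x(0)=0$ and
\begin{equation}\label{eq:diff}
\delta\dot{\hat x}=A\,\delta\hat x-G\,\delta e_y+\begin{bmatrix}0\\ \delta\nu\end{bmatrix},\qquad
\delta y=\delta\hat x_2-\delta e_y\,.
\end{equation}

\textbf{1) $\Rightarrow$ 2).} Let $\delta y=0$, so that $\delta e_y=\delta\hat x_2$. The first block row of \eqref{eq:diff} reads $\delta\dot{\hat x}_1=A_{11}\delta\hat x_1$, so $\delta\hat x_1=0$. The second then reads
\begin{equation*}
\delta\dot e_y=A_{22}^s\,\delta e_y+\delta\nu\,.
\end{equation*}
Since $\Sgn$ is monotone, $\delta e_y^\top\delta\nu\leq0$. Thus $\|\delta e_y\|^2$ is non-increasing and starts at zero. Hence $\delta e_y=0$, and so $\delta\nu=0$. The same argument shows that \eqref{eq:smo} has only one solution for given $u$, $y$ and $\hat x(0)$.

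\textbf{2) $\Rightarrow$ 1).} Let $\delta\nu=0$ in one strictly sliding scenario. The injection is then unsaturated in both runs, which forces $e_y=e_y^0=0$. Now \eqref{eq:diff} reads $\delta\dot{\hat x}=A\,\delta\hat x$ and $\delta y=\delta\hat x_2$, so $\delta y=0$. This proves the last claim of the theorem. Finally, such a scenario exists: for $\eta=0$, $\zeta_1=0$ and $\hat x(0)=x(0)$, the healthy solution is $\hat x^0=x^0$, $\nu^0=0$.
\end{proof}

\begin{remark}
No bound on the attack is used, and the equivalence of 1)--3) holds for every $\rho\succ0$. In 2), the scenarios may be restricted to any family containing a strictly sliding one, such as those obeying the uncertainty bounds of \cite{KF}.
\end{remark}

\begin{remark}
If an attack vanishes before a time $t_0$, the two runs coincide up to $t_0$, which can then be taken as the time origin. For such attacks, strict sliding is needed only from $t_0$ onwards. This covers attacks launched after the observer has reached its sliding surface.
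\end{remark}

\section{Study of the Hypotheses}\label{sec:examples}
\noindent Theorem~\ref{thm:main} differs in three places from the statement printed in \cite{KF}. Each difference is shown below to be necessary.

\subsection{Sign of the Distance Attack}
\noindent The printed statement has $\dot\Delta_{(2)}=-\Delta y_1$, whereas the proof in \cite{KF} arrives at the sign in \eqref{eq:form}. Take a non-zero smooth $q$ with compact support in $(0,\infty)$. Set $\Delta_{(2)}=q$, $\Delta y_1=\dot q$ and $\Delta_{(3)}=\Delta_{(4)}=0$, and define $\Delta_{(1)}$ by \eqref{eq:q}. By \eqref{eq:dy} this attack is stealthy, yet it violates the printed equation.

\subsection{Initial Conditions}
\noindent The printed statement has no initial conditions. A constant non-zero bias $\Delta_{(2)}$, with all other attack signals zero, satisfies \eqref{eq:form} with either sign. By \eqref{eq:dy} it is not stealthy.

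\subsection{Scenarios with a Saturated Injection}
\noindent The printed statement does not say in which scenarios the residuals are compared. Stealthy attacks leave the EOI unchanged in each scenario, but the converse can fail for an individual one.

\begin{proposition}\label{prop:sharp}
Fix a scenario in which, for some $j$ and $\varepsilon>0$, $|e^0_{y,(j)}|\geq\varepsilon$ on a non-empty open interval $J\subset(0,\infty)$. Then there are arbitrarily small smooth sensor attacks, supported in $J$, that are not stealthy and give $\nuf=\nuf^0$ in this scenario.
\end{proposition}
\begin{proof}
Let $b\in\mathbb{R}^4$ be the $j$-th unit vector, and let $\psi\neq0$ be a smooth function with compact support in $J$. With $\chi(\lambda)=\det(\lambda I-A)$ and $R(\lambda)=\adj(\lambda I-A)$, put
\begin{equation*}
\phi=\chi\big(\tfrac{d}{dt}\big)\psi\,,\qquad
\xi=-R\big(\tfrac{d}{dt}\big)Gb\,\psi\,.
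\end{equation*}
Both are supported in $J$, and $(\lambda I-A)R(\lambda)=\chi(\lambda)I$ gives $\dot\xi=A\xi-Gb\phi$. Also $\phi\neq0$, since otherwise $\psi$ would solve a homogeneous linear differential equation with zero initial data. Scale $\psi$ so that $|\phi|<\varepsilon$.

Partition $\xi$ like $x$, and write $w=\xi_2-b\phi$ as $(w_1,w_2)\in\mathbb{R}\times\mathbb{R}^3$. Choose
\begin{gather*}
\Delta_{(1)}=0\,,\qquad \Delta y_1=w_1\,,\\
(\Delta_{(2)},\Delta_{(3)},\Delta_{(4)})=w_2-A_f^{-1}\dot w_2\,.
\end{gather*}
By \eqref{eq:dy} and \eqref{eq:filter}, $\delta y=w$. The trajectory $\hat x=\hat x^0+\xi$ then has output error $e_y=e_y^0+b\phi$, and $\Sgn(e_y)=\Sgn(e_y^0)$. It therefore solves the attacked observer with $\nu=\nu^0$. By uniqueness, $\nuf=\nuf^0$.

The proof of Theorem~\ref{thm:main} shows that a stealthy attack gives $\delta e_y=0$, whereas here $\delta e_y=b\phi\neq0$. The attack is linear in $\psi$, so it can be made arbitrarily small.
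\end{proof}

The hypothesis holds if $\zeta_1=0$ and $e_y^0(0)\neq0$. It also holds if $\zeta_1$ has a jump, however small. Indeed, $\hat x_2^0-x_2^0$ is continuous, so $e^0_{y,(1)}$ then has two distinct one-sided limits, one of which is non-zero. Noise thus has no influence on whether an attack is stealthy, but a particular noise realisation can hide further attacks from the EOI.

\section{Conclusion}\label{sec:conclusion}
\noindent The characterisation of stealthy attacks by Keijzer and Ferrari has been proven by subtracting the healthy run from the attacked one. An attack is stealthy exactly when its sensor components cancel the displacement of the predecessor that corresponds to the falsified message. This gives the explicit form, with a corrected sign and zero initial conditions.

The same attacks are exactly those that leave the EOI unchanged in every scenario or, equivalently, in one strictly sliding scenario. When an entry of the healthy output error stays away from zero on an interval, other attacks leave the EOI unchanged as well. How much harm those attacks can do is not addressed here.

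\begin{thebibliography}{9}

\bibitem{Pasqualetti}
F.~Pasqualetti, F.~D\"orfler, and F.~Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, no.~11, pp. 2715--2729, 2013. See also arXiv:1202.6144.

\bibitem{Smith}
R.~S. Smith, ``Covert misappropriation of networked control systems: Presenting a feedback structure,'' \emph{IEEE Control Systems Magazine}, vol.~35, no.~1, pp. 82--92, 2015.

\bibitem{Ding}
S.~X. Ding, L.~Li, D.~Zhao, C.~Louen, and T.~Liu, ``Application of the unified control and detection framework to detecting stealthy integrity cyber-attacks on feedback control systems,'' arXiv:2103.00210, 2021.

\bibitem{KF}
T.~Keijzer and R.~M.~G. Ferrari, ``Detection of network and sensor cyber-attacks in platoons of cooperative autonomous vehicles: a sliding-mode observer approach,'' arXiv:2104.03798, 2021.

\bibitem{Brezis}
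H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{Tan}
C.~P. Tan and C.~Edwards, ``Sliding mode observers for reconstruction of simultaneous actuator and sensor faults,'' in \emph{IEEE Conference on Decision and Control}, 2003, pp. 1455--1460.

\bibitem{Filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Edwards}
C.~Edwards, S.~K. Spurgeon, and R.~J. Patton, ``Sliding mode observers for fault detection and isolation,'' \emph{Automatica}, vol.~36, no.~4, pp. 541--553, 2000.

\end{thebibliography}
\end{document}
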